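# Mixing the Two Lagrangian Duals in Robust Convex Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The constraints of a robust convex program can be aggregated by rows (one constraint, all its parameter values) or by columns (one scenario, all constraints). Each aggregation has a Lagrangian dual, and both duals may have a gap. We determine when using them together closes it. In $\mathbb R^n$, every feasible program has the same value as a subprogram with at most $n$ aggregated constraints, at most one of them a column. This needs no compactness, concavity or constraint qualification. In a Banach space, consider the programs with a strong Slater point, real-valued aggregates, and an objective with bounded sublevel sets. The mixed dual has zero gap for all of them if and only if the space has Corson's property (C). Without the second assumption the exact class is that of reflexive spaces, and without the third it is that of finite-dimensional spaces.

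**Keywords** Robust convex optimization · Lagrange duality · moment cones · Helly's theorem · Corson's property (C)

**AMS subject classification** 90C25, 90C34, 46N10, 46B26, 52A35

## 1 Introduction

Dinh, Goberna, López and Volle [1] study five duals of a convex program with arbitrarily many uncertain constraints. One dual replaces each constraint by its worst case and keeps finitely many constraints. Another replaces each scenario by its most violated constraint and keeps finitely many scenarios. We call these aggregates rows and columns. The two duals lose different information, which suggests a question that does not seem to have been considered: *do finitely many rows and columns, taken together, always recover the robust value?*

In $\mathbb R^n$ they do, for every feasible program. Either $n$ rows, or $n-1$ rows and one scenario, suffice. If there is a strong Slater point and the aggregates are real-valued, this gives strong Lagrangian duality with at most $n$ multipliers. The proof rests on a form of Helly's theorem for convex sets that need not be closed or bounded.

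In a Banach space the answer depends on the space. Suppose, in addition to the last two assumptions, that the objective has bounded sublevel sets. Every nonreflexive space carries such a program for which all five duals of [1] have a gap. The mixed dual has no gap for any such program exactly when the space has Corson's property (C). This covers all separable spaces, such as $C[0,1]$ and $L^1[0,1]$, and excludes $\ell_\infty$.

The same tools give results on the worst-value dual and the column dual of [1] themselves.

## 2 Background

We consider the robust counterpart

$$(RP)\qquad \inf\{f(x):\ g_t(x,v)\le 0,\ \forall t\in T,\ \forall v\in U_t\},$$

where $T$ and the sets $U_t$ are arbitrary and non-empty. A *scenario* is an element of $U:=\prod_{t\in T}U_t$. The *rows*, the *columns* and the total supremum are

$$h_t:=\sup_{v\in U_t}g_t(\cdot,v),\qquad k_u:=\sup_{t\in T}g_t(\cdot,u_t),\qquad G:=\sup_{t\in T}h_t .$$

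For finite sets $S\subset T$ and $E\subset U$, put

$$\vartheta(S,E):=\inf\{f(x):\ h_t(x)\le0\ (t\in S),\ k_u(x)\le 0\ (u\in E)\}.$$

The duals $(RD^C)$, $(RD^{L_h})$ and $(RD^{L_k})$ of [1] are the Lagrangian duals, with finitely supported multipliers, for the constraint families $\{g_t(\cdot,v)\}$, $\{h_t\}$ and $\{k_u\}$. The optimistic dual $(RD^O)$ restricts $(RD^C)$ to one $v$ for each $t$. The worst-value dual $(RD^W)$ is $\sup_u\vartheta(\emptyset,\{u\})$. Each of these five values is bounded above by $\sup_S\vartheta(S,\emptyset)$ or by $\sup_E\vartheta(\emptyset,E)$.

We introduce the *mixed Lagrangian dual* and the *mixed value dual*,

$$(RD^L)\qquad \sup_{\lambda\in\mathbb R_+^{(T)},\ \mu\in\mathbb R_+^{(U)}}\ \inf_{x\in X}\Big\{f(x)+\sum_t\lambda_th_t(x)+\sum_u\mu_uk_u(x)\Big\},$$

$$(RD^V)\qquad \sup_{S,\,E\ \text{finite}}\vartheta(S,E).$$

Here $\lambda$ and $\mu$ are non-negative and finitely supported, and the sums run over their supports.

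**Example 2.1** Minimize $s$ over $(x,r,s)\in\mathbb R^3$ subject to one uncertain constraint and a sequence of certain ones:

$$r-s-x/j\le 0\quad(j\in U_1=\mathbb N),\qquad -r-s-x/t\le 0\quad(t=2,3,\dots).$$

Then $h_1\ge r-s$, and $k_u\ge -r-s$ for every $u$. So $s+\frac12h_1+\frac12k_u\ge0$, and $\inf(RP)=\max(RD^L)=0$.

For $N,m\in\mathbb N$, the point $(2Nm,-N,-N)$ satisfies the rows $t\le m$, and $(2Nm,N,-N)$ satisfies all columns with $u_1\le m$. Hence all five duals of [1] have value $-\infty$, although $G(0,0,1)<0$.

Table 1 lists the closest earlier results. Its last four lines concern deterministic systems, and apply to $(RP)$ with the pairs $(t,v)$ as indices.

**Table 1**

| Refs. | Space | Main assumptions | What recovers the primal value |
|---|---|---|---|
| [2,3] | $\mathbb R^n$ | $T$ finite, $U_t$ compact convex, concavity in $v$, Slater | one scenario |
| [4,5] | $\mathbb R^n$ | compact index set, semicontinuity in the index, Slater | $n$ constraints |
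| [6] | $\mathbb R^n$ | none | countably many constraints |
| [7] | linear | strong Slater | the supremum of all constraints |
| [8] | Banach | countably many constraints, strong Slater | an infinite sum and an upper limit |

The last three results do not answer our question, because finitely many rows and columns need not cover even a countable set of pairs $(t,v)$. In [1,9], strong duality for a given program is characterized by closedness and convexity of associated sets. Our conditions concern the space, and apply to whole classes of programs.

Section 3 collects notation and quoted results. Section 4 proves the main theorems, and Section 5 applies them to $(RD^W)$ and $(RD^{L_k})$.

## 3 Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space, $f$ is proper, convex and lower semicontinuous, and each $g_t(\cdot,v)$ is real-valued, convex and continuous. The feasible set $F:=[G\le0]$ is assumed to meet $\operatorname{dom}f$. We write $i_A$ for the indicator function of $A$. Weak duality reads

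$$\sup(RD^i)\le\sup(RD^L)\le\sup(RD^V)\le\inf(RP),\qquad i\in\{O,C,L_h,L_k\}.\tag{1}$$

The following conditions are assumed only where stated.

- **(S)** There is $\bar x\in\operatorname{dom}f$ with $G(\bar x)<0$.
- **(R)** All the functions $h_t$ and $k_u$ are real-valued.
- **(B)** The sublevel sets of $f$ are bounded.

Under (R), $G$ is real-valued too. Indeed, given $x$, choose $u$ with $g_t(x,u_t)\ge h_t(x)-1$ for all $t$. Then $G(x)\le k_u(x)+1$. Since $X$ is a Banach space, $h_t$, $k_u$ and $G$ are then continuous. So (R) combines the hypotheses used in [1] for its two Lagrangian duals.

For $S\subset T$ and $u\in U$, put $F^S:=\bigcap_{t\in S}[h_t\le0]$, $F_u:=[k_u\le0]$, and

$$F^\infty:=\{x: h_t(x)\le0\text{ for all but finitely many }t\},$$
$$F_u^\infty:=\{x: g_t(x,u_t)\le0\text{ for all but finitely many }t\}.$$

These sets are convex, and $F_u\cup F^\infty\subset F_u^\infty$.

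We recall from [1, Section 4] the moment cone $M_W=\bigcup_u\operatorname{epi}i_{F_u}^*$ and, under (R), the convex cones

$$M_{L_h}=\bigcup_\lambda\operatorname{epi}\Big(\sum_t\lambda_th_t\Big)^*,\qquad M_{L_k}=\bigcup_\mu\operatorname{epi}\Big(\sum_u\mu_uk_u\Big)^*.$$

The $w^*$-closed convex hull of each is $\operatorname{epi}i_F^*$, the set of pairs $(x^*,r)$ with $x^*\le r$ on $F$.

**Definition 3.1** (Corson [10]) A Banach space has *property (C)* if every family of closed convex subsets with empty intersection has a countable subfamily with empty intersection.

Separable spaces and reflexive spaces have (C), while $\ell_\infty$ and $\ell_1(\omega_1)$ do not. We use three known results.

**Proposition 3.1** (Multiplier rule [11, Section 2.9]) *Let $\ell_1,\dots,\ell_m$ be continuous convex functions, all negative at one point of $\operatorname{dom}f$. If $f\ge\alpha$ on $\bigcap_i[\ell_i\le0]$, then $f+\sum_i\lambda_i\ell_i\ge\alpha$ on $X$ for some $\lambda\in\mathbb R^m_+$.*

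**Proposition 3.2** (Pol [12]) *Let $Z$ be a Banach space.*

*(a) $Z$ has (C) if and only if each point in the $w^*$-closure of a bounded set $A\subset Z^*$ lies in the $w^*$-closed convex hull of a countable subset of $A$.*

*(b) If a closed subspace $Y$ and the quotient $Z/Y$ have (C), then so does $Z$.*

**Proposition 3.3** (James [13]) *A nonreflexive Banach space $Z$ admits bounded sequences $(z_k)\subset Z$ and $(z_t^*)\subset Z^*$ such that $\langle z_t^*,z_k\rangle$ equals $1$ for $t\le k$ and $0$ for $t>k$.*

## 4 The Main Results

Both positive theorems follow the same plan. We first reduce the system to finitely many rows and a tail. We then show that, for the objective at hand, one scenario can replace the tail.

### 4.1 Finite-Dimensional Spaces

Identify the subsets of $\mathbb R^n$ with the points of the compact product space $\{0,1\}^{\mathbb R^n}$. Closure and compactness of *families* of sets refer to this topology. The convex sets form a closed family. So do the *hemispaces*, that is, the convex sets with convex complement. A point lying in all members of a family lies in all members of its closure.

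The next lemma is proved by eliminating one variable from pairs of sets. This is the Fourier–Motzkin idea, developed for semi-infinite linear programs in [14]. Limit constraints are also adjoined, by compactifying the index set, in [15].

**Lemma 4.1** *If a compact family $\mathcal K$ of convex subsets of $\mathbb R^n$ has empty intersection, then some $n+1$ or fewer of its members have empty intersection.*

*Proof* We first show that a compact family of intervals in $\mathbb R$, any two of which (equal or not) meet, has a common point. Suppose not. Let $L$ be the set of $x$ such that some member misses $]-\infty,x]$, and $R$ the set of $x$ such that some member misses $[x,+\infty[$. Then $L\cup R=\mathbb R$. For $x\in L$, the subfamilies of members missing $]-\infty,x]$ are non-empty, closed and nested. So some member misses $L$, and likewise some member misses $R$. These two members are disjoint, a contradiction.

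By Helly's theorem for finite families, it suffices to prove that a compact family $\mathcal K$ of convex sets with the finite intersection property has a common point. We use induction on $n$, the case $n=1$ being settled.

Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ be a coordinate projection. Let $\mathcal P$ be the family of convex sets $P\subset\mathbb R^{n-1}$ that contain $\pi(K\cap K')$ for some $K,K'\in\mathcal K$. The set of such triples $(K,K',P)$ is closed, since each implication $x\in K\cap K'\Rightarrow\pi(x)\in P$ involves only three coordinates. Hence $\mathcal P$ is compact. It inherits the finite intersection property, so it has a common point $y$.

The line $\pi^{-1}(y)$ therefore meets every $K\cap K'$. The traces of $\mathcal K$ on this line form a compact family of pairwise intersecting intervals, and so have a common point. □

The following fact reflects the known lexicographic structure of hemispaces [16].

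**Lemma 4.2** *Every non-empty hemispace $H\subset\mathbb R^n$ is the convex hull of a countable set.*

*Proof* This is clear if $H=\mathbb R^n$, which covers $n=0$. Otherwise a hyperplane $P$ separates $H$ from its complement. So $H$ is the union of an open half-space and the hemispace $H\cap P$ of $P$. The first is the convex hull of its rational points, and induction applies to the second if it is non-empty. □

**Proposition 4.1** *Let $X=\mathbb R^n$ and let $Q\subset X$ be convex.*

*(a) If $Q\cap F=\emptyset$, there is $S\subset T$ such that either $|S|\le n$ and $Q\cap F^S=\emptyset$, or $|S|\le n-1$ and $Q\cap F^S\cap F^\infty=\emptyset$.*

*(b) If $Q\cap F^\infty=\emptyset$, then $Q\cap F_u^\infty=\emptyset$ for some $u\in U$.*

*Proof* Let $\mathcal H_t$ consist of $\mathbb R^n$ and of the closed half-spaces containing $[g_t(\cdot,v)\le0]$ for some $v\in U_t$. Its intersection is $[h_t\le0]$. Define the compact families of hemispaces

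$$\mathcal H_\infty:=\bigcap_{S\text{ finite}}\operatorname{cl}\bigcup_{t\notin S}\mathcal H_t,\qquad \mathcal H:=\operatorname{cl}\bigcup_{t\in T}\mathcal H_t=\mathcal H_\infty\cup\bigcup_{t\in T}\operatorname{cl}\mathcal H_t .$$

Clearly $\bigcap\mathcal H=F$ and $\bigcap\mathcal H_\infty\supset F^\infty$. If $x\notin F^\infty$, the compact families $\{H\in\operatorname{cl}\bigcup_{t\notin S}\mathcal H_t: x\notin H\}$ are non-empty and directed downward, so some member of $\mathcal H_\infty$ misses $x$. Thus $\bigcap\mathcal H_\infty=F^\infty$.

(a) Apply Lemma 4.1 to $\mathcal H\cup\{Q\}$. As $F\neq\emptyset$, the resulting subfamily includes $Q$. So

$$Q\cap H_1\cap\dots\cap H_m=\emptyset,\qquad m\le n,\quad H_i\in\mathcal H\setminus\{\mathbb R^n\}.\tag{2}$$

Each $H_i$ contains either $F^\infty$ or some $[h_t\le0]$, which proves (a).

(b) The same argument for $\mathcal H_\infty\cup\{Q\}$ gives (2) with all $H_i\in\mathcal H_\infty$. By Lemma 4.2, write $\mathbb R^n\setminus H_i=\operatorname{conv}\{e_{i1},e_{i2},\dots\}$.

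The sets missing $e_{i1},\dots,e_{ij}$ form a neighborhood of $H_i$, which meets $\mathcal H_t$ for infinitely many $t$. Enumerating the pairs $(i,j)$, we can therefore choose pairwise distinct indices $t_{ij}$ and half-spaces $H_{ij}\in\mathcal H_{t_{ij}}$ missing $e_{i1},\dots,e_{ij}$. Because the indices are distinct, one scenario $u$ satisfies

$$[g_{t_{ij}}(\cdot,u_{t_{ij}})\le0]\subset H_{ij}\qquad\text{for all }i,j.$$

Let $x\in Q$. Then $x\notin H_i$ for some $i$, so $x\in\operatorname{conv}\{e_{i1},\dots,e_{ij}\}$ for all large $j$. The complement of $H_{ij}$ is convex, so $x\notin H_{ij}$ for these $j$. Hence $x\notin F_u^\infty$. □

**Theorem 4.1 (Reduction to $n$ rows and columns)** *Let $X=\mathbb R^n$.*

*(a) There are $S\subset T$ and $E\subset U$ with $|E|\le1$ and $|S|+|E|\le n$ such that $\inf(RP)=\vartheta(S,E)$.*

*(b) Under (S) and (R), $\inf(RP)=\max(RD^L)$. Some dual solution has at most $n$ non-zero multipliers, at most one of them on a column. Moreover, $M_{L_h}+M_{L_k}$ is closed.*

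*Proof* (a) Apply Proposition 4.1(a) to $Q=[f<\inf(RP)]$. In its first case take $E=\emptyset$. In the second, Proposition 4.1(b), applied to $Q\cap F^S$, gives $u$ with $Q\cap F^S\cap F_u=\emptyset$. Take $E=\{u\}$.

(b) Apply Proposition 3.1 to the subprogram in (a). Doing so for every linear objective, and using the Moreau–Rockafellar formula, gives $M_{L_h}+M_{L_k}=\operatorname{epi}i_F^*$. □

The number $n$ is sharp. For $T=\{1,\dots,n\}$, $U_t=\mathbb N$, $g_t(x,j)=x_t-1/j$ and $f(x)=-\sum_tx_t$, one has $\vartheta(S,E)<0=\inf(RP)$ unless $S=T$.

The proof also gives a counterpart of the reduction theorems of [4,5] that needs neither a topology on the index set nor a Slater point.

**Corollary 4.1** *Let $X=\mathbb R^n$. There are $n$ sequences of constraints of $(RP)$, repetitions allowed, such that $\inf(RP)$ is the infimum of $f$ over the points satisfying infinitely many terms of each sequence.*

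*Proof* Take (2) for $Q=[f<\inf(RP)]$. Choose the $H_{ij}$ as in the proof of Proposition 4.1(b), without requiring distinct indices. As the $j$-th term of sequence $i$, take a constraint whose solution set lies in $H_{ij}$. Each $x\in Q$ violates all but finitely many terms of one sequence. Add arbitrary sequences if $m<n$. □

### 4.2 Spaces with Property (C)

The next lemma replaces Lemmas 4.1 and 4.2. Its proof is a convex analogue of the free-sequence argument behind Shapirovskii's theorem on $\pi$-character in compact spaces (see [17]).

**Lemma 4.3** *Let $X$ have (C), let $q$ be continuous and sublinear, and let $x^*\in X^*$ satisfy $x^*\le q$. There is a separable closed subspace $Y$ such that every sublinear $q':X\to\mathbb R$ with $q'\le q$ on $X$ and $q'=q$ on $Y$ satisfies $x^*\le q'$ on $X$.*

*Proof* Subtracting $x^*$, assume $x^*=0$, so that $q\ge0$. Suppose that no $Y$ works. By recursion on $\alpha<\omega_1$, put $Y_\alpha:=\operatorname{cl}\operatorname{span}\{x_\gamma:\gamma<\alpha\}$, and choose a sublinear $q_\alpha\le q$ and a point $x_\alpha$ with $q_\alpha=q$ on $Y_\alpha$ and $q_\alpha(x_\alpha)=-1$. For $y\in Y_\alpha$ and $s\ge0$,

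$$q(y)=q_\alpha(y)\le q_\alpha(y-sx_\alpha)+sq_\alpha(x_\alpha)\le q(y-sx_\alpha)-s.$$

Let $y\in Y_\beta$, $\beta\le\alpha_1<\dots<\alpha_m$ and $s_i\ge0$. Applying this inequality successively for $\alpha_1,\dots,\alpha_m$ gives

$$q\Big(y-\sum_is_ix_{\alpha_i}\Big)\ge q(y)+\sum_is_i\ge\sum_is_i .$$

Put $Z_\beta:=\operatorname{cl}\operatorname{conv}\{x_\alpha:\alpha\ge\beta\}$. By continuity, $q(y-z)\ge1$ for $y\in Y_\beta$ and $z\in Z_\beta$, so $Y_\beta\cap Z_\beta=\emptyset$.

Any countably many of the sets $Z_\beta$ have a common point. By (C), some $z$ lies in all of them. But $z\in Z_0$ lies in the closed span of countably many $x_\alpha$, hence in some $Y_\beta$. This is a contradiction. □

When $0\in\operatorname{int}F$, let $p_{t,v}$ be the Minkowski gauge of $[g_t(\cdot,v)\le0]$, and put

$$p_t:=\sup_{v\in U_t}p_{t,v},\qquad p:=\sup_{t\in T}p_t,\qquad p_\infty:=\inf_{S\text{ finite}}\ \sup_{t\notin S}p_t,$$

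an empty supremum being $0$. These functions are sublinear, non-negative and bounded by a common multiple of the norm, hence continuous. Also $[p_t\le1]=[h_t\le0]$ and $[p\le1]=F$.

Part (a) below adapts the splitting of a multiplier into a summable part and a part at infinity, used in [8].

**Proposition 4.2** *Assume $0\in\operatorname{int}F$.*

*(a) Let $Q$ be bounded and convex, and let $1<\beta<\inf_Qp$. There is a finite $S\subset T$ such that $p_\infty\ge\beta$ on $Q\cap F^S$.*

*(b) If $X$ has (C) and $x^*\in X^*$ satisfies $x^*\le p_\infty$, then $x^*\le1$ on $F_u$ for some $u\in U$.*

*Proof* (a) We may assume $Q\ne\emptyset$. Put $\gamma:=\inf_Qp$, $N:=\sup_Qp$ and $z(x):=(p_t(x))_{t\in T}\in\ell_\infty(T)$. The convex set $\{z: z\ge z(x)\text{ for some }x\in Q\}$ misses the open convex set $\{z:\sup_tz_t<\gamma\}$. Separation gives a positive functional $\phi$ on $\ell_\infty(T)$ with $\phi(\mathbf 1)=1$ and $\phi(z(x))\ge\gamma$ for all $x\in Q$.

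The numbers $\phi_t:=\phi(\mathbf 1_{\{t\}})\ge0$ have sum at most $1$. Choose a finite $S$ with $N\sum_{t\notin S}\phi_t\le\gamma-\beta$. For $x\in Q\cap F^S$ and finite $S'\supset S$,

$$z(x)\le\max\Big\{1,\sup_{t\notin S'}p_t(x)\Big\}\mathbf 1+N\,\mathbf 1_{S'\setminus S}.$$

Applying $\phi$ gives $\beta\le\max\{1,\sup_{t\notin S'}p_t(x)\}$. As $\beta>1$ and $S'$ is arbitrary, $p_\infty(x)\ge\beta$.

(b) If $T$ is finite, then $x^*=0$. Otherwise take $Y$ from Lemma 4.3 for $q=p_\infty$, and a dense sequence $(y_i)$ in $Y$. By the definition of $p_\infty$, we can choose pairwise distinct indices $t_{ij}$, and $v_{ij}\in U_{t_{ij}}$, with

$$p_{t_{ij},v_{ij}}(y_i)>p_\infty(y_i)-1/j\qquad(i,j\in\mathbb N).$$

Take $u\in U$ with $u_{t_{ij}}=v_{ij}$, and let

$$q_u:=\inf_{S\text{ finite}}\ \sup_{t\notin S}p_{t,u_t}.$$

This function is sublinear and continuous, and $q_u\le p_\infty$. Equality holds at every $y_i$, hence on $Y$. Lemma 4.3 gives $x^*\le q_u$, and $q_u\le1$ on $F_u$. □

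**Theorem 4.2 (Zero gap with one scenario)** *Let $X$ have (C), and assume (B).*

*(a) If $\operatorname{dom}f\cap\operatorname{int}F\neq\emptyset$, then $\inf(RP)=\sup\{\vartheta(S,\{u\}): S\text{ finite},\ u\in U\}$.*

*(b) Under (R),*
$$\sup(RD^L)=\lim_{\varepsilon\downarrow0}\ \inf\{f(x):G(x)\le\varepsilon\}.$$
*Under (S) and (R), this value is $\inf(RP)$. In both cases the dual value is unchanged if $\mu$ is supported on at most one scenario.*

*Proof* (a) Translate so that $0\in\operatorname{dom}f\cap\operatorname{int}F$. Let $\alpha<\inf(RP)$ and $Q:=[f\le\alpha]$. Choose $\theta\in\,]0,1[$ with $\theta\alpha+(1-\theta)f(0)<\inf(RP)$. Convexity gives $\theta x\notin F$ for $x\in Q$, so $\inf_Qp\ge1/\theta$. Fix $\beta\in\,]1,1/\theta[$ and take $S$ from Proposition 4.2(a).

If $Q\cap F^S$ is empty, let $u$ be arbitrary. Otherwise separate it from the open convex set $[p_\infty<\beta]$, which contains $0$. We obtain $x^*\in X^*$ with $x^*<\beta$ on $[p_\infty<\beta]$ and $x^*\ge\beta$ on $Q\cap F^S$. The first inequality implies $x^*\le p_\infty$, so Proposition 4.2(b) gives $u$ with $x^*\le1$ on $F_u$.

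In both cases $Q\cap F^S\cap F_u=\emptyset$, whence $\vartheta(S,\{u\})\ge\alpha$.

(b) Let $\nu(\varepsilon):=\inf\{f(x):G(x)\le\varepsilon\}$. Multipliers of total mass $m$ give a dual value at most $\nu(\varepsilon)+m\varepsilon$. Hence $\sup(RD^L)\le\lim_{\varepsilon\downarrow0}\nu(\varepsilon)$.

Conversely, fix $\varepsilon>0$ and $\alpha<\nu(\varepsilon)$. The constraints $g_t-\varepsilon$ satisfy (S). Since $G$ is continuous, they also satisfy the hypothesis of (a). By (a) and Proposition 3.1, there are $S$, $u$ and non-negative multipliers with

$$f+\sum_{t\in S}\lambda_t(h_t-\varepsilon)+\mu_u(k_u-\varepsilon)\ge\alpha .$$

Deleting $\varepsilon$ preserves this inequality, so $\sup(RD^L)\ge\nu(\varepsilon)$. Under (S) the argument also works for $\varepsilon=0$. □

The limit in (b) is known to be the value of the Lagrangian dual for the single constraint $G\le0$; see [7]. Thus, under these assumptions, finitely many rows and one scenario do as well as the supremum of all the data.

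### 4.3 The Exact Classes of Spaces

**Theorem 4.3 (Classification)** *Let $i\in\{L,V\}$. The equality $\inf(RP)=\sup(RD^i)$ holds for all programs on the Banach space $X$ that satisfy*

*(a) (S) and (R), if and only if $X$ is finite-dimensional;*

*(b) (S) and (B), if and only if $X$ is reflexive;*

*(c) (S), (R) and (B), if and only if $X$ has property (C).*

*Proof* Sufficiency in (a) and (c) follows from Theorems 4.1 and 4.2 and from (1).

Sufficiency in (b) is classical. If $\alpha<\inf(RP)$, weak compactness shows that $[f\le\alpha]$ misses a finite intersection of sets $[g_t(\cdot,v)\le\varepsilon]$, for some $\varepsilon>0$. Proposition 3.1 then gives $\sup(RD^C)\ge\alpha$.

For necessity, identify $X$ with $X_0\times\mathbb R$, where $X_0$ is a closed hyperplane. We shall find non-empty bounded sets $A_t\subset X_0^*$, $t\in\mathbb N$, and $\rho\in\,]0,+\infty]$ with two properties.

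- **(P1)** $\sup\{\langle a,x\rangle: a\in\bigcup_tA_t\}\ge0$ for all $x\in X_0$.
- **(P2)** Given $m\in\mathbb N$ and sets $A_t'\subset A_t$ with $|A_t'|\le m$ for $t>m$, some $x$ with $\|x\|\le\rho$ satisfies $\langle a,x\rangle\le-1$ for all $a\in\bigcup_{t\le m}A_t\cup\bigcup_{t>m}A_t'$.

Given such sets, take $T=\mathbb N$, $U_t=A_t$ and $g_t((x,s),a)=\langle a,x\rangle-s$. Let $f(x,s)=s$ if $\|x\|\le\rho$ and $s\ge-1$, and $f=+\infty$ elsewhere. Then (P1) gives $\inf(RP)=0$, and (P2) gives $\sup(RD^V)=-1$. By (1), both mixed duals have a gap. Condition (S) holds at $(0,1)$, (R) holds if $\bigcup_tA_t$ is bounded, and (B) holds if $\rho<+\infty$.

• *$X$ is infinite-dimensional.* Take a biorthogonal system in $X_0$ consisting of $(e_0,e_0^*)$ and $(e_{tj},e_{tj}^*)$, for $t\ge2$ and $1\le j\le t$, with functionals of norm one. The weights $w_{tj}:=2^{1-t}/t$ sum to $1$. Put

$$A_1:=\Big\{-e_0^*-\sum_{t,j}w_{tj}e_{tj}^*\Big\},\qquad A_t:=\{e_0^*+e_{tj}^*:1\le j\le t\}\quad(t\ge2).$$

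The element of $A_1$ is minus a weighted average of the others, which gives (P1). For (P2), with $\rho=+\infty$, take $t=m+1$ and $j$ with $e_0^*+e_{tj}^*\notin A_t'$, and put $x=-e_0+(2/w_{tj})e_{tj}$. The union of the $A_t$ is bounded, so (a) is proved.

• *A construction for nonreflexive $X_0$.* Apply Proposition 3.3 to $X_0$. Let $z^*$ be a $w^*$-cluster point of $(z_{2t}^*)$, and put

$$y_k:=z_{2k},\qquad Y:=\operatorname{cl}\operatorname{span}\{y_k:k\in\mathbb N\},\qquad b_t:=z^*-z_{2t}^*,\qquad c:=\sup_t\|b_t\|.$$

Since $z^*$ vanishes at every $z_k$,

$$\limsup_t\langle b_t,x\rangle\ge0\quad(x\in X_0),\qquad \langle b_t,y_k\rangle=\begin{cases}-1,&t\le k,\\0,&t>k.\end{cases}\tag{3}$$

Suppose that non-empty bounded sets $D_t\subset Y^\perp$ and a constant $M\ge0$ have the following properties.

- **(P1′)** $\sup_{d\in D_t}\langle d,x\rangle\ge0$ for all $t$ and $x$.
- **(P2′)** Given $m$ and sets $D_t'\subset D_t$ with $|D_t'|\le m$ for $t>m$, some $z$ with $\|z\|\le1$ satisfies $\langle d,z\rangle\le M$ on $\bigcup_{t\le m}D_t$ and $\langle d,z\rangle\le-1$ on $\bigcup_{t>m}D_t'$.

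Put $A_t:=b_t+(c+1)D_t$. Then (P1) follows from (3) and (P1′). For (P2), take $x=z+\kappa y_m$ with $\kappa:=c+(c+1)M+1$. The values to be checked are at most $c+(c+1)M-\kappa=-1$ for $t\le m$, and at most $c-(c+1)=-1$ for $t>m$. So (P2) holds with $\rho=1+\kappa\sup_k\|y_k\|<+\infty$. It remains to find the sets $D_t$.

• *$X$ is not reflexive.* The pairs $(z_{2k-1},\,z_{2k-1}^*-z_{2k}^*)$ form a biorthogonal system whose functionals lie in $Y^\perp$. Rescale and reindex it as $(e_{tj},e_{tj}^*)$, for $1\le j\le t$, with $\|e_{tj}\|=1$. Put

$$D_t:=\Big\{2^t\Big(te_{tj}^*-\sum_{l=1}^te_{tl}^*\Big):1\le j\le t\Big\}.$$

The elements of $D_t$ sum to zero, which gives (P1′). For each $t>m$, choose an index $j(t)$ whose element is not in $D_t'$. Then $z=\sum_{t>m}2^{-t}e_{t,j(t)}$ verifies (P2′) with $M=0$. This proves (b).

• *$X$ fails (C).* Then $X_0$ is nonreflexive. Since $Y$ is separable, Proposition 3.2(b) shows that $X_0/Y$ fails (C). Its dual is $Y^\perp$. By Proposition 3.2(a) and a translation, there is a bounded $A\subset Y^\perp$ whose $w^*$-closure contains $0$, while no countable subset has $0$ in its $w^*$-closed convex hull. By separation,

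$$\text{for every countable }A'\subset A\text{ there is }z\in X_0\text{ with }\langle a,z\rangle\le-1\text{ on }A'.\tag{4}$$

In (4) one can require $\|z\|\le N$, with $N$ independent of $A'$. Otherwise each $N\in\mathbb N$ would fail for some countable set, and the union of these sets would contradict (4).

The sets $D_t:=NA$ now satisfy (P1′) and (P2′), with $M=N\sup_{a\in A}\|a\|$. The union of the $A_t$ is bounded, so (c) is proved. □

The gain from reflexivity to (C) in part (c) is due to mixing.

**Proposition 4.3** *Every nonreflexive Banach space carries a program satisfying (S), (R) and (B) for which all five duals of [1] have a gap.*

*Proof* Write $X=X_0\times\mathbb R^2$, and take $b_t$ and $y_k$ as in (3). Imitating Example 2.1, use the constraints

$$r-s+\langle b_j,x\rangle\le0\quad(j\in U_1=\mathbb N),\qquad -r-s+\langle b_t,x\rangle\le0\quad(t\ge2).$$

Let $f(x,r,s)=s$ if $\|x\|\le2\sup_k\|y_k\|$, $|r|\le1$ and $s\ge-1$, and $f=+\infty$ elsewhere. The three conditions hold, with Slater point $(0,0,1)$. By (3), $s\ge|r|$ on $F$, so $\inf(RP)=0$.

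The point $(2y_m,-1,-1)$ satisfies the rows $t\le m$, and $(2y_m,1,-1)$ satisfies all columns with $u_1\le m$. Hence $\vartheta(S,\emptyset)=\vartheta(\emptyset,E)=-1$ for all finite $S$ and $E$. □

## 5 Uniform Strong Duality and Complements

### 5.1 Diffuse Systems

Call the system *diffuse* if $F^\infty=F$, that is, if every infeasible point violates infinitely many rows. This holds, for example, when $T=[0,1]$, the set $U_t$ does not depend on $t$, and each map $t\mapsto g_t(x,v)$ is continuous.

By [1, Theorem 5.1], the cone conditions in (ii) and (iii) below amount to strong duality for $(RD^W)$ and $(RD^{L_k})$, respectively, for every objective that is continuous at a point of $F$.

**Theorem 5.1** *For a Banach space $X$, the following are equivalent.*

*(i) $X$ has (C).*

*(ii) $M_W$ is $w^*$-closed and convex for every diffuse system with $\operatorname{int}F\neq\emptyset$.*

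*(iii) $M_{L_k}$ is $w^*$-closed for every diffuse system satisfying (R) and $\inf_XG<0$.*

*Proof* (i)⇒(ii). We show that an inequality $x^*\le r$ valid on $F$ is valid on some $F_u$, so that $M_W=\operatorname{epi}i_F^*$. We may assume $0\in\operatorname{int}F$ and $x^*\ne0$. Then $r>0$ and $x^*/r\le p$. For finite $S$, diffuseness gives $F^{T\setminus S}=F$, that is, $\sup_{t\notin S}p_t=p$. So $p_\infty=p$, and Proposition 4.2(b) applies.

(ii)⇒(iii). Here $\operatorname{int}F\ne\emptyset$, so $M_W=\operatorname{epi}i_F^*$ by (ii). Proposition 3.1, applied to the single constraint $k_u\le0$, gives $M_W\subset M_{L_k}\subset\operatorname{epi}i_F^*$.

(iii)⇒(i). Suppose that $X=X_0\times\mathbb R$ fails (C), and take $A$ as in (4). Let $T=\mathbb N$, $U_t=A$ and $g_t((x,s),a)=\langle a,x\rangle-s$. This system is diffuse, satisfies (R), and has $G(0,1)=-1$. The inequality $s\ge0$ holds on $F$. By (4), any finitely many columns admit a point with $s=-1$. So $((0,-1),0)$ lies in the $w^*$-closure of $M_{L_k}$ but not in $M_{L_k}$. □

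### 5.2 Finite Uncertainty Sets

**Corollary 5.1** *Assume (S) and (R), and let every $U_t$ be finite. Then $\sup(RD^{L_k})=\sup(RD^V)$. In particular, $\inf(RP)=\max(RD^{L_k})$ if $X=\mathbb R^n$, and $\inf(RP)=\sup(RD^{L_k})$ if $X$ has (C) and (B) holds.*

*Proof* For finite $S$, some finite set $E'$ of scenarios uses every pair $(t,v)$ with $t\in S$. Then $\vartheta(S,E)\le\vartheta(\emptyset,E\cup E')$. Apply Proposition 3.1 and Theorems 4.1 and 4.2. □

Finiteness of the uncertainty sets does not remove the need for a condition on $X$.

**Example 5.1** Let $X=\ell_\infty(I)$, where $I=\{(t,j)\in\mathbb N^2:j\le t\}$, and let $\mathbb B$ be its closed unit ball. Take $U_t=\{1,\dots,t\}$, $g_t(x,j)=x_{tj}$ and

$$f(x)=-\liminf_{t\to\infty}\frac1t\sum_{j=1}^tx_{tj}+i_{\mathbb B}(x).$$

Conditions (S), (R) and (B) hold, and $\inf(RP)=0$. Given finite $S$ and $E$, put $x_{tj}=0$ if $t\in S$ or $j=u_t$ for some $u\in E$, and $x_{tj}=1$ otherwise. Then $f(x)=-1$, so $\sup(RD^V)=-1$.

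**Remark 5.1** Consider the programs on $\ell_1(\omega_1)$ that satisfy (S), (R) and (B), with $T$ and all $U_t$ countable. Whether $(RD^L)$ has zero gap for all of them is independent of ZFC, provided ZFC is consistent.

Under the continuum hypothesis, a bounded operator maps the unit vectors of $\ell_1(\omega_1)$ onto $\mathbb B$. Composing the data of Example 5.1 with it, and using the unit ball of $\ell_1(\omega_1)$ in $f$, gives a gap.

Now assume Martin's axiom and $2^{\aleph_0}>\aleph_1$. Property (C) enters Theorem 4.2 only through Proposition 4.2(b), with $T$ infinite. With discrete factors, $U$ is a Polish space. For each $y$, the set

$$\{u:q_u(y)=p_\infty(y)\}=\bigcap_{S\text{ finite},\ j\in\mathbb N}\ \bigcup_{t\notin S}\{u:p_{t,u_t}(y)>p_\infty(y)-1/j\}$$

is a dense $G_\delta$, and any $\aleph_1$ such sets have a common point. Letting $y$ run over a dense subset of $\ell_1(\omega_1)$ of size $\aleph_1$ gives $u$ with $q_u=p_\infty$. So the conclusion of Proposition 4.2(b) holds, and the gap is zero.

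### 5.3 The Worst-Value Dual in $\mathbb R^n$

The dual $(RD^W)$ ranges over arbitrary functions $u$ on $T$. In finite dimension it reduces to a search over $n$ pairs $(t,v)$.

**Proposition 5.1** *If $X=\mathbb R^n$, then*

$$\sup(RD^W)=\sup_{|S|\le n}\ \sup_{(v_t)\in\prod_{t\in S}U_t}\ \inf\{f(x):x\in F^\infty,\ g_t(x,v_t)\le0\ (t\in S)\}.$$

*Proof* Given $u$, apply Proposition 4.1(a) to the deterministic system $\{g_t(\cdot,u_t)\le0:t\in T\}$ and to $Q=[f<\inf_{F_u}f]$. The tail set of this system is $F_u^\infty\supset F^\infty$. This proves "$\le$".

Conversely, fix $S$ and $(v_t)$, and let $\gamma$ be the inner infimum. The convex set $Q=[f<\gamma]\cap\bigcap_{t\in S}[g_t(\cdot,v_t)\le0]$ misses $F^\infty$. By Proposition 4.1(b), it misses some $F_u^\infty$. Resetting $u_t=v_t$ for $t\in S$ leaves $F_u^\infty$ unchanged, and then $f\ge\gamma$ on $F_u$. □

Suppose that the set of pairs $(t,v)$, the graph of $g$ and $\operatorname{epi}f$ are semialgebraic with rational coefficients. A semialgebraic set is finite exactly when all its points are isolated. Hence $F^\infty$ and the right-hand side above have first-order definitions, and $\sup(RD^W)$ can be computed exactly by Tarski's quantifier elimination.

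## 6 Conclusions

Rows and columns complement each other. In $\mathbb R^n$, at most $n$ of them determine the value of any feasible robust convex program. In Banach spaces, Theorem 4.3 identifies exactly where the mixed duals have no gap under each of three sets of assumptions. Under (S), (R) and (B), the condition is Corson's property (C), and a single scenario at a time is enough.

Theorem 4.2 does not assert dual attainment. We have also not classified the general locally convex spaces allowed in [1].
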